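\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\Wr}{\operatorname{Wr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{From the conditioned Moran process to the Kimura Equation under constant selection: a sharp threshold that depends on parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n\ge2$ types with distinct constant fitnesses $1+\sigma s_i$, and two models conditioned never to lose a type: (i) the classical Moran process with $N$ individuals; (ii) the corresponding Kimura Equation. Each dissipates the entropy relative to its own equilibrium. We determine when the two equilibria agree as $N\to\infty$ and $\sigma\to0$, with $n$ and the $s_i$ fixed. If $n$ is odd they always do: after a natural smoothing, their total variation distance is $O(\sqrt\sigma)$, uniformly in $N$. If $n$ is even they agree if and only if $N\sigma d-2\log N-2\log\log N\to-\infty$, where $d$ is the difference between the two middle values of $s_i$, and we compute the limiting distance across this threshold. For an even number of types, the diffusion approximation of the equilibrium therefore requires a population that is exponentially large in $N\sigma$. The cause is a resonance between the two types of median fitness, which we prove without any symmetry of the fitnesses.
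\end{abstract}

\section{Introduction}

\subsection{Background}

Without mutation, a finite population eventually loses all types but one. Chalub, Monsaingeon, Ribeiro and Souza \cite{CMRS} observed that the two-type Moran process and Kimura Equation become gradient flows once they are conditioned never to be absorbed. In both cases the free energy is the entropy relative to the equilibrium of the conditioned process, or $Q$-process. This equilibrium is the product $\pi=wz$ of the two principal eigenfunctions of the absorbed model.

The compatibility of the two free energies rests on one hypothesis: the discrete equilibrium must approach the continuous one \cite[\S6.2, \S6.5]{CMRS}. In that work the population size $N$ tends to infinity while the inverse selection strength $\kappa$ is fixed, so that fitness differences are of order $1/N$. The limit $\kappa\to0$ is taken afterwards.

A real population has one value of $N$ and one value of $\kappa$, and it is natural to ask how uniform in $\kappa$ the first limit can be made. For two types, the explicit fixation probabilities of the two models agree, even in relative terms, when fitness differences are $o(N^{-1/2})$. We show that the conditioned equilibria already separate at order $N^{-1}\log N$. The same happens for every even number of types, and for no odd number.

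\subsection{Equilibria of conditioned models and main results}

Throughout, $n\ge2$ and the real numbers $s_1<\dots<s_n$ are fixed. Type $i$ has fitness $f_i=1+\sigma s_i$, where $0<\sigma\le\sigma_0$ and $\sigma_0$ is a small constant depending only on the $s_i$.

In one step of the Moran process, an individual chosen proportionally to fitness reproduces, and its offspring replaces an individual chosen uniformly. If $\eta_i$ is the number of individuals of type $i$, each ordered pair $(i,j)$ produces the move
\begin{equation}\label{eq:moran}
\eta\to\eta+\be_i-\be_j\quad\text{with probability}\quad\frac{f_i\eta_i\eta_j}{NF(\eta)},\qquad F(\eta)=\sum_l f_l\eta_l .
\end{equation}
We kill the chain when it leaves $\mathcal X_N=\{\eta:\eta_i\ge1,\ \sum_i\eta_i=N\}$. The resulting substochastic matrix $M$ is irreducible. Let $\mu$ be its Perron eigenvalue, with positive eigenvectors $Mw=\mu w$ and $zM=\mu z$. The equilibrium of the $Q$-process is the probability $\pi_N\propto wz$. Detailed balance holds for $M$ with the weights
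\begin{equation}\label{eq:balance}
\frac{z(\eta)}{w(\eta)}\propto F(\eta)\prod_i\frac{f_i^{\eta_i}}{\eta_i}.
\end{equation}
Thus $M$ is micro-reversible in the sense of \cite{CMRS}, and in continuous time the $Q$-process is the gradient flow of the entropy relative to $\pi_N$ \cite{Maas}.

On the open simplex $\Omega=\{x:x_i>0,\ \sum_ix_i=1\}$, the Kimura Equation has backward operator
\begin{equation}\label{eq:kimura}
\mathcal L^\dagger=\frac\kappa2\sum_{i,j}(x_i\delta_{ij}-x_ix_j)\partial_{ij}^2+\sum_ix_i(s_i-\bar s)\partial_i,
\qquad \bar s=\sum_is_ix_i .
\end{equation}
It corresponds to \eqref{eq:moran} when $\kappa=2/(N\sigma)$. For $n=2$, this is the weak selection principle of \cite{CMRS} at leading order, with potential $V=-\bar s$. Let $\lambda_\kappa$ be the lowest Dirichlet eigenvalue of $-\mathcal L^\dagger$, let $w_\kappa$ be its eigenfunction, and let $\mathsf g_\kappa$ be the gap to the next eigenvalue. The conditioned diffusion has spectral gap $\mathsf g_\kappa$ and equilibrium
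\[
\pi_\kappa\propto\frac{w_\kappa^2\,\e^{2\bar s/\kappa}}{x_1\cdots x_n}\,\rd x .
\]

To compare the equilibria, we spread each state $\eta$ according to the Dirichlet law $\Dir_\eta$ with density proportional to $\prod_ix_i^{\eta_i}$, and set
\[
\widehat\pi_N=\sum_{\eta}\pi_N(\eta)\Dir_\eta,\qquad
D(N,\sigma)=\|\widehat\pi_N-\pi_\kappa\|_{\TV},\qquad\kappa=\frac2{N\sigma}.
\]
Here $\|\cdot\|_{\TV}$ is the supremum over Borel sets. This smoothing is exact in the neutral case, where $\pi_N\propto\prod_i\eta_i$ and both densities are proportional to $\prod_ix_i$.

Let $\Lambda_j=\sum_i|s_i-s_j|$ and $\Lambda=\min_j\Lambda_j$. Since $\Lambda_{j+1}-\Lambda_j=(2j-n)(s_{j+1}-s_j)$, the minimum is attained on the set $J$ of \emph{median types}: $J=\{(n+1)/2\}$ if $n$ is odd, and $J=\{m,m+1\}$ if $n=2m$. In the second case we put
\[
d=s_{m+1}-s_m,\qquad R=\prod_{i<m}\frac{s_{m+1}-s_i}{s_m-s_i}\prod_{i>m+1}\frac{s_i-s_m}{s_i-s_{m+1}} .
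\]

\begin{theorem}[Range of the diffusion approximation]\label{thm:main}
Consider the Moran process \eqref{eq:moran} with fixed $s_1<\dots<s_n$.
\begin{enumerate}[(i)]
\item If $n$ is odd, then $D(N,\sigma)\le C\sqrt\sigma$ for all $N\ge n$ and $0<\sigma\le\sigma_0$, where $C$ depends only on the $s_i$.
\item If $n=2m$ is even, then along any sequence with $N\to\infty$ and $\sigma\to0$,
\begin{equation}\label{eq:profile}
D(N,\sigma)=\frac{\theta}{2\sqrt{1+\theta^2}}+o(1),\qquad
\theta=\frac{\Lambda}{4dR}\,\frac{\e^{N\sigma d/2}}{N\log N}.
\end{equation}
In particular, $D\to0$ if and only if $N\sigma d-2\log N-2\log\log N\to-\infty$. If moreover $N\sigma\to\infty$ and $D\to D_*$, then the law of $\eta/N$ under $\pi_N$ converges weakly to
$(\tfrac12-D_*)\delta_{\be_m}+(\tfrac12+D_*)\delta_{\be_{m+1}}$.
\end{enumerate}
\end{theorem}

For even $n$ and $\kappa\to0$, the condition for agreement reads $N\gg\kappa\,\e^{d/\kappa}$. With two types and $N=10^6$, the value $\theta=1$ corresponds to a fitness difference of about $3.6\times10^{-5}$. Each conditioned flow converges to its equilibrium, so $D$ is also a lower bound for the distance between the two flows taken uniformly in time, whatever the initial data.

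The parity comes from the following property of the Kimura Equation.

\begin{theorem}[The median types]\label{thm:median}
Let $s_1<\dots<s_n$ be fixed. As $\kappa\to0$, we have $\lambda_\kappa\to\Lambda$, and $\pi_\kappa$ converges weakly to the uniform measure on $\{\be_j:j\in J\}$. If $n$ is odd, $\mathsf g_\kappa$ stays bounded away from zero. If $n$ is even,
\[
\mathsf g_\kappa\sim8d^3R\,\kappa^{-2}\e^{-d/\kappa}.
\]
\end{theorem}

Together, the theorems show that the discrepancy is visible in the weak topology, without any smoothing. Above the threshold, the conditioned Moran population consists almost entirely of type $m+1$. The conditioned diffusion spends half of its time near type $m$.

The mechanism is as follows. Near the vertex $\be_j$, the probability of keeping all types decays at rate $\Lambda_j$, so conditioning favours the median. For even $n$, two vertices tie at leading order. One would expect lower order terms to break the tie, because for $n\ge4$ there is in general no symmetry exchanging the two vertices. We prove an identity, valid for every $\kappa$, which prevents this. The two vertices then communicate only through an exponentially small tunnelling term, and the correction of relative order $\sigma$ present in the Moran process competes with that term.

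\subsection{Outline}

Section~\ref{sec:kimura} writes $\pi_\kappa$ as the squared ground state of a Schr\"odinger operator on a closed manifold. Section~\ref{sec:moran} relates the Moran process, exactly, to a second operator on the same manifold. Section~\ref{sec:identity} proves the identity mentioned above. Theorem~\ref{thm:median} is proved in Section~\ref{sec:deterministic}, and Theorem~\ref{thm:main} in Section~\ref{sec:large}.

\subsection{Notations}

We write $k=1/\kappa$, so that $k=N\sigma/2$ whenever the Moran process is involved. The neutral operator and the Shahshahani product of gradients are
\[
L=\sum_{i,j}(x_i\delta_{ij}-x_ix_j)\partial^2_{ij},\qquad
\nabla g\cdot\nabla h=\sum_{i,j}(x_i\delta_{ij}-x_ix_j)\partial_ig\,\partial_jh .
\]
We also set
\[
\Pi=\prod_ix_i,\quad \bar f=\sum_if_ix_i,\quad v=|\nabla\bar s|^2=\sum_ix_i(s_i-\bar s)^2,\quad P(u)=\prod_i(u-s_i).
\]
The operator $-L$ is associated with the form $\int|\nabla h|^2\,\rd x/\Pi$ in $L^2(\rd x/\Pi)$. The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on the $s_i$. We take $\sigma_0\max_i|s_i|<1/2$. Finally, $\Wr(g,h)=gh'-g'h$.

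\subsection{State of the art}

For two types and fixed $\kappa$, the gradient flow formulation of the conditioned Kimura Equation was made rigorous by Casteras and Monsaingeon \cite{CM}. Continuous approximations in the regime $N\sigma\to\infty$ were obtained by Chalub and Souza \cite{CS} for two-type fixation probabilities. For several types, there are expansions of the transition function \cite{BEG,SWS,SJR}, asymptotics of sampling probabilities under strong selection \cite{FJ}, and exact results on fixation \cite{YFM}. We know of no earlier determination of the range in which the conditioned equilibria agree.

For $n=2$, Theorem~\ref{thm:median} is essentially classical. Kimura \cite{Kim} reduced the equation to the oblate spheroidal one, whose eigenvalues pair up for large parameter \cite{MS}. The equal weights then follow from the symmetry between an advantageous and a deleterious allele \cite{MK}. The new cases of Theorem~\ref{thm:median} are $n\ge3$, whereas Theorem~\ref{thm:main} appears to be new for all $n\ge2$.

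Several of our tools are borrowed. The sensitivity of a symmetric double well to tiny perturbations was discovered by Jona-Lasinio, Martinelli and Scoppola \cite{JMS}; see also Simon \cite{Sim85}. In the variables $\sqrt{x_i}$, the function $v$ is one of the quartic potentials on the sphere that separate in elliptic coordinates \cite{Woj}, and Lemma~\ref{lem:klein} is a version of Klein's oscillation theorem \cite{Vol}. The intertwining in Section~\ref{sec:moran} is in the spirit of the dualities in \cite{CGGR}. The computation of a small eigenvalue from a capacity follows the idea of \cite{BGK}. We prove the versions that we need.

\section{The conditioned Kimura Equation}\label{sec:kimura}

In this section we remove the degenerate boundary by lifting the problem to a closed manifold, where standard semiclassical results apply.

\subsection{A Schr\"odinger operator}

Let $\M$ be the quaternionic projective space, that is, the quotient of the unit sphere of $\mathbb H^n=\R^{4n}$ by right multiplication by unit quaternions. We give it the metric induced by four times the round metric, with Laplacian $\Delta$ and normalised volume $\vol$. The map $x_i=|y_i|^2$ sends $\M$ onto $\overline\Omega$, and sends $\vol$ to $(2n-1)!\,\Pi\,\rd x$; we use the same name for this image. The functions of $x$ are those invariant under the isometries that multiply each $y_i$ on the left by a unit quaternion.

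On the unit sphere, the Laplacian of $x_i$ is $8-8nx_i$, and the gradients of $x_i$ and $x_j$ have product $4(x_i\delta_{ij}-x_ix_j)$. The fibres of the quotient are totally geodesic. Hence, on functions of $x$, the product of gradients on $\M$ is the Shahshahani one, and
\begin{equation}\label{eq:lift}
\Delta h=Lh+2\sum_i(1-nx_i)\partial_ih=\Pi^{-1}L(\Pi h)+n(n-1)h .
\end{equation}
Let
\[
H=-\Delta+k^2v\quad\text{on }L^2(\M,\vol),\qquad\|h\|_H^2=\langle h,Hh\rangle .
\]
We denote its eigenvalues by $E_0<E_1\le\cdots$ and its positive normalised ground state by $\Psi$. By uniqueness, $\Psi$ is a function of $x$.

\begin{lemma}\label{lem:lift}
We have $\pi_\kappa=\Psi^2\vol$ and $2k\lambda_\kappa=E_0+n(n-1)$. Moreover, $2k\mathsf g_\kappa\ge E_1-E_0$, with equality if $E_1$ has an eigenfunction that depends only on $x$.
\end{lemma}

\begin{proof}
We have $2k\mathcal L^\dagger=L+2k\nabla\bar s\cdot\nabla$ and $L\bar s=0$. By \eqref{eq:lift},
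\[
-2k\mathcal L^\dagger\big(\e^{-k\bar s}\Pi h\big)=\e^{-k\bar s}\Pi\,\big(H+n(n-1)\big)h .
\]
Up to a constant, $h\mapsto\e^{-k\bar s}\Pi h$ is unitary from $L^2(\Omega,\vol)$ onto $L^2(\e^{2k\bar s}\rd x/\Pi)$. The Dirichlet realisation of $-\mathcal L^\dagger$ is its Friedrichs extension from $C_c^\infty(\Omega)$. The set $\{\Pi=0\}$ is a finite union of submanifolds of codimension four in $\M$, so $C_c^\infty(\Omega)$ is dense among the invariant functions of $H^1(\M)$. Thus $-2k\mathcal L^\dagger$ is unitarily equivalent to the restriction of $H+n(n-1)$ to functions of $x$.
\end{proof}

\subsection{The harmonic approximation}

The zeros of $v$ are the $n$ points of $\M$ above the vertices, which we still call $\be_j$. Near $\be_j$ we take $y_j$ real and positive, and use the coordinates $y_i\in\R^4$, $i\ne j$. The principal part of $\Delta$ at $\be_j$ is $\frac14\sum_{i\ne j}\Delta_{y_i}$, and $v=\sum_{i\ne j}(s_i-s_j)^2|y_i|^2+O(|y|^4)$. The associated oscillator
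\[
\sum_{i\ne j}\Big(-\tfrac14\Delta_{\xi_i}+(s_i-s_j)^2|\xi_i|^2\Big)
\]
has simple lowest eigenvalue $2\Lambda_j$, with eigenfunction $\exp(-\sum_{i\ne j}|s_i-s_j||\xi_i|^2)$.

We use the following theorem \cite{Sim83,HS}, \cite[Ch.~11]{CFKS}. \emph{Let $v\ge0$ be smooth on a closed Riemannian manifold, with a non-empty finite set of zeros, all non-degenerate. Then, for each $l$, the $l$-th eigenvalue of $-\Delta+k^2v$, divided by $k$, converges as $k\to\infty$ to the $l$-th eigenvalue of the direct sum of the oscillators at the zeros.}

Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,2/3]$ and equals $1$ near $1$, and set
\begin{equation}\label{eq:G}
G_j=\frac{(2k)^{n-1}|P'(s_j)|}{\sqrt{(2n-1)!}}\;\chi(x_j)\exp\Big(-k\sum_i|s_i-s_j|x_i\Big).
\end{equation}
These functions have disjoint supports. The substitution $y=\xi/\sqrt k$ gives, as $k\to\infty$ and for each continuous function $b$,
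\begin{equation}\label{eq:quasi}
\|G_j\|\to1,\qquad\|(H-2\Lambda_jk)G_j\|=o(k),\qquad k\int v\,b\,G_j^2\,\rd\vol\to\Lambda_jb(\be_j).
\end{equation}

\begin{lemma}\label{lem:harmonic}
Let $\mathcal S$ be the span of the first $|J|$ eigenfunctions of $H$, and let $k\to\infty$.
\begin{enumerate}[(i)]
\item $E_l=(2\Lambda+o(1))k$ for $l<|J|$, and $H\ge(2\Lambda+2c)k$ on $\mathcal S^\perp$.
\item The elements of $\mathcal S$ are functions of $x$. Uniformly over unit vectors $h\in\mathcal S$,
\[
h=\sum_{j\in J}\langle h,G_j\rangle G_j+r,\qquad\|r\|+k^{-1/2}\|r\|_H\to0 .
\]
\item $\Psi(\be_j)=\big(\langle\Psi,G_j\rangle+o(1)\big)G_j(\be_j)$ for every $j=1,\dots,n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the theorem just quoted. For $j\in J$, let $r_j$ be the component of $G_j$ in $\mathcal S^\perp$. Then $\|(H-2\Lambda k)r_j\|=o(k)$ by \eqref{eq:quasi}, so (i) gives $\|r_j\|=o(1)$ and $\|r_j\|_H^2=o(k)$. The functions $G_j-r_j$ therefore form an asymptotically orthonormal basis of $\mathcal S$. They are invariant, because $G_j$ and $H$ are. This proves (ii).

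On the unit ball of $\R^{4(n-1)}$, the functions $\xi\mapsto\Psi(\xi/\sqrt k)/G_j(\be_j)$ are bounded in $L^2$. They solve uniformly elliptic equations with uniformly smooth coefficients, so they are bounded in $C^1$ on a smaller ball. By (ii), they differ from $\langle\Psi,G_j\rangle\exp(-\sum_{i\ne j}|s_i-s_j||\xi_i|^2)$ by $o(1)$ in $L^2$, and hence also at $\xi=0$.
\end{proof}

\section{The conditioned Moran process}\label{sec:moran}

We now place the Moran process on the manifold $\M$. The correspondence is exact for each $N$, which will let us compare its effect with exponentially small quantities.

\subsection{An exact intertwining}

The diagonal entries of $M$ are at least $1/N$, so $\gamma:=(\mu N-1)/2\ge0$. Define
\begin{equation}\label{eq:Htilde}
\widetilde H=-\Delta+\gamma(\gamma+1)\sigma^2\frac{v}{\bar f^2}=-\Delta+k^2(\mu^2-N^{-2})\frac v{\bar f^2},
\end{equation}
and let $\Phi$ be its positive normalised ground state. For a function $g$ on $\mathcal X_N$, extended by zero, put
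\[
Tg=NF\,(M-\mu)g,\qquad\mathcal Bg=\sum_\eta g(\eta)\,p_\eta,\qquad p_\eta(x)=\prod_i\frac{(f_ix_i)^{\eta_i}}{\eta_i!}.
\]
The polynomial $\mathcal Bg$ is divisible by $\Pi$, so $\mathcal Ug:=\bar f^{-\gamma}\Pi^{-1}\mathcal Bg$ is smooth on $\M$.

\begin{lemma}\label{lem:intertwine}
With $\widetilde E=N^2(1-\mu)-n(n-1)$, we have
\begin{equation}\label{eq:intertwine}
\mathcal UTg=-\bar f\,(\widetilde H-\widetilde E)\,\mathcal Ug\qquad\text{for all }g.
\end{equation}
Consequently $\mathcal Uw$ is a multiple of $\Phi$, and $\widetilde E$ is the lowest eigenvalue of $\widetilde H$. Moreover $0\le\widetilde E\le Ck$, and
\begin{equation}\label{eq:B}
B:=\widetilde H-H=k^2v\,\big(-2\sigma\bar s+O(\sigma^2+N^{-2})\big).
\end{equation}
\end{lemma}

\begin{proof}
As polynomials on $\R^n$,
\[
x_i\partial_i^2p_\eta=f_i(\eta_i-1)p_{\eta-\be_i},\qquad f_jx_jp_\eta=(\eta_j+1)p_{\eta+\be_j},\qquad\sum_if_ix_i\partial_ip_\eta=F(\eta)p_\eta .
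\]
The coefficient of $p_\eta$ in $\bar f\sum_ix_i\partial_i^2\mathcal Bg$ is therefore
\[
\sum_{i,j}f_i\eta_i\eta_j\,g(\eta+\be_i-\be_j)-F(\eta)g(\eta),
\]
which vanishes if some $\eta_i$ is zero. Writing $p=\mathcal Bg$, we obtain
\[
\mathcal BTg=\bar f\sum_ix_i\partial_i^2p-2\gamma\sum_if_ix_i\partial_ip .
\]
Since $p$ is homogeneous of degree $N$, on $\Omega$ we have $\sum_ix_i\partial_i^2p=Lp+N(N-1)p$ and $\sum_if_ix_i\partial_ip=\nabla\bar f\cdot\nabla p+N\bar fp$. Hence
\[
\mathcal BTg=\bar f\,\big(Lp-2\gamma\nabla\log\bar f\cdot\nabla p+N^2(1-\mu)p\big).
\]
Substitute $p=\bar f^\gamma\psi$, and use $L\bar f=0$ and $|\nabla\bar f|^2=\sigma^2v$. The right-hand side becomes
\[
\bar f^{\gamma+1}\big(L\psi-\gamma(\gamma+1)\sigma^2v\bar f^{-2}\psi+N^2(1-\mu)\psi\big),
\]
and \eqref{eq:intertwine} follows from \eqref{eq:lift}.

Now $Tw=0$ and $\mathcal Uw>0$ on $\M$, so $\mathcal Uw$ is a ground state of $\widetilde H$ with eigenvalue $\widetilde E$. We have $0\le\widetilde H\le-\Delta+4k^2v$. The bound $\widetilde E\le Ck$ follows from Lemma~\ref{lem:harmonic} for large $k$, and from a constant test function otherwise. Thus $1-\mu=O((1+k)/N^2)=O(\sigma^2+N^{-2})$, and \eqref{eq:B} follows from \eqref{eq:Htilde}.
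\end{proof}

\subsection{The discrete equilibrium}

\begin{proposition}\label{prop:moran}
For all $N\ge n$ and $0<\sigma\le\sigma_0$, we have $\|\widehat\pi_N-\Phi^2\vol\|_{\TV}\le C\sqrt\sigma$.
\end{proposition}

\begin{proof}
By \eqref{eq:intertwine}, the linear form $g\mapsto\int\bar f^{-1}\Phi\,\mathcal Ug\,\rd\vol$ vanishes on the range of $T$. Since $\mu$ is a simple eigenvalue, this means that
\[
\int_\Omega p_\eta\,\Xi\,\rd x\propto\frac{z(\eta)}{F(\eta)},\qquad\text{where }\Xi=\bar f^{-1-\gamma}\Phi .
\]
Consider the probability on $\mathcal X_N\times\Omega$ proportional to $w(\eta)p_\eta(x)\Xi(x)\,\rd x$. Its first marginal is $\alpha\propto\pi_N/F$, and its second marginal is $\beta\propto\bar f^{-1}\Phi^2\vol$. The densities of $\alpha$ and $\beta$ with respect to $\pi_N$ and $\Phi^2\vol$ are $1+O(\sigma)$. Given $\eta$, the law of $x$ is $\beta_\eta=h_\eta^2\Dir_\eta$, where $h_\eta$ is a positive multiple of $\sqrt\Xi$.

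A Dirichlet law whose parameters are positive and have sum $A$ satisfies the Poincar\'e inequality $\operatorname{Var}(h)\le A^{-1}\int|\nabla h|^2$; see \cite{Shi}. For $\Dir_\eta$ we have $A=N+n$. Together with the Cauchy--Schwarz inequality, this gives
\[
\|\beta_\eta-\Dir_\eta\|_{\TV}^2\le1-\Big(\int h_\eta\,\rd\!\Dir_\eta\Big)^2\le\frac1{4N}\int|\nabla\log\Xi|^2\,\rd\beta_\eta .
\]
We average over $\eta$ and use $(1+\gamma)^2\le2\gamma(\gamma+1)+1$:
\begin{align*}
\Big\|\beta-\sum_\eta\alpha(\eta)\Dir_\eta\Big\|_{\TV}^2
&\le\frac CN\int\Big(|\nabla\Phi|^2+(1+\gamma)^2\sigma^2\frac v{\bar f^2}\Phi^2\Big)\rd\vol\\
&\le\frac{C(\widetilde E+\sigma^2)}N\le C\sigma .
\end{align*}
Replacing $\alpha$ and $\beta$ by $\pi_N$ and $\Phi^2\vol$ costs $O(\sigma)$.
\end{proof}

\section{Interlude: an identity between the vertices}\label{sec:identity}

Lemma~\ref{lem:harmonic} does not say how $\Psi$ is shared between two median types. In this section we obtain an exact relation between the values of $\Psi$ at the $n$ vertices.

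\subsection{Elliptic coordinates}

For $x\in\Omega$, define $u_l\in I_l:=(s_l,s_{l+1})$, $1\le l\le n-1$, by
\[
\sum_i\frac{x_i}{u-s_i}=\frac{U(u)}{P(u)},\qquad U(u)=\prod_l(u-u_l).
\]
These classical coordinates identify $\Omega$ with $\prod_lI_l$, the inverse map being $x_i=U(s_i)/P'(s_i)$. The coefficients of $U$ are affine coordinates on $\Omega$, so
\begin{equation}\label{eq:jacobian}
\rd x\propto\prod_{l<l'}(u_{l'}-u_l)\,\rd u,\qquad\Pi\propto\prod_l|P(u_l)|,\qquad\bar s=\sum_is_i-\sum_lu_l .
\end{equation}
The last formula comes from the expansion at $u=\infty$. At the vertex $\be_j$ we have $U=P/(u-s_j)$.

Since $\partial x_i/\partial u_l=x_i/(u_l-s_i)$, the Shahshahani metric $\sum_i\rd x_i^2/x_i$ has entries $\sum_ix_i(u_l-s_i)^{-1}(u_{l'}-s_i)^{-1}$. These vanish for $l\ne l'$ and equal $-U'(u_l)/P(u_l)$ for $l=l'$. Hence
\begin{equation}\label{eq:elliptic}
|\nabla h|^2=-\sum_l\frac{P(u_l)}{U'(u_l)}(\partial_{u_l}h)^2,\qquad
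-L+k^2v=\sum_l\frac{P(u_l)}{U'(u_l)}\big(\partial_{u_l}^2-k^2\big).
\end{equation}
There is no first order term because the density of $\rd x/\Pi$, multiplied by $P(u_l)/U'(u_l)$, does not depend on $u_l$.

\subsection{The separated equation}

For $a\in\mathbb A:=\{a\in\R^n:\sum_ia_i=0\}$, let $W_a(u)=\sum_ia_i/(u-s_i)$. Then $PW_a$ is a polynomial of degree at most $n-2$.

\begin{lemma}\label{lem:klein}
For every $k>0$ there are $a\in\mathbb A$ and an entire function $\phi$, real on $\R$, such that
\begin{equation}\label{eq:ode}
\phi''=(k^2+W_a)\phi,
\end{equation}
and the zeros of $\phi$ in $[s_1,s_n]$ are exactly $s_1,\dots,s_n$, all simple. If $n=2m$ and $k\to\infty$, then
\begin{equation}\label{eq:a}
a_i=-2k+O(1)\quad(i\le m),\qquad a_i=2k+O(1)\quad(i>m).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal E_l(a)$ be the lowest eigenvalue of $-\partial_u^2+W_a$ with form domain $H_0^1(I_l)$, and let $\phi_l$ be its positive normalised eigenfunction. By Hardy's inequality, $W_a$ is form-bounded with relative bound zero. The eigenvalue is simple, so $\mathcal E=(\mathcal E_l):\mathbb A\to\R^{n-1}$ is smooth, and the derivative of $\mathcal E_l$ in the direction $b$ is $\int_{I_l}W_b\phi_l^2$. If all these integrals vanish, then $PW_b$ has a zero in each of the $n-1$ intervals, and $b=0$. Thus $\mathcal E$ is a local diffeomorphism. We show that it is proper.

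Put $|a|=\max_i|a_i|$ and $A_l=\max(-a_l,a_{l+1},0)$. We claim that
\begin{equation}\label{eq:coulomb}
\big|\mathcal E_l(a)+\tfrac14A_l^2\big|\le C(1+|a|).
\end{equation}
For $\alpha\ge0$ and $h\in H_0^1(0,\infty)$,
\[
\int_0^\infty\Big(h'^2-\frac{2\alpha}th^2+\alpha^2h^2\Big)\rd t=\int_0^\infty\Big(h'-\frac ht+\alpha h\Big)^2\rd t\ge0 .
\]
Localise with a fixed partition $\chi_0^2+\chi_1^2=1$ that separates the endpoints of $I_l$. The localisation error is $O(1)$, and on each piece all poles but one contribute $O(|a|)$. This gives the lower bound in \eqref{eq:coulomb}. For the upper bound, test with a fixed cut-off of $t\e^{-A_lt/2}$, where $t$ is the distance to an endpoint realising $A_l$. If $A_l=0$, use a fixed compactly supported function instead.

Let $A=\max_lA_l$. Then $a_1\ge-A$, $a_n\le A$, and $|a_i|\le A$ for $1<i<n$. If $|a|>nA$, the relation $\sum_ia_i=0$ forces $a_1>0>a_n$, and we may choose $l$ with $a_l\ge0\ge a_{l+1}$. On $I_l$, the terms of $W_a$ with index in $\{1,l,l+1,n\}$ are non-negative, and one of them is at least $|a|/(s_n-s_1)$. The others are $O(A)$. In all cases, therefore, $|a|\le C(A+\max_l\mathcal E_l^+)$. By \eqref{eq:coulomb} this gives $A^2\le C(1+A+|\mathcal E|)$, and so
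\begin{equation}\label{eq:proper}
|a|\le C\big(1+|\mathcal E(a)|^{1/2}+\max_l\mathcal E_l(a)^+\big).
\end{equation}
Hence $\mathcal E$ is proper. Its image is open and closed, so it is onto.

Choose $a$ with $\mathcal E_l(a)=-k^2$ for all $l$. Each $s_i$ is a regular singular point of \eqref{eq:ode}, with exponents $0$ and $1$. On either side of $s_i$, the solutions that tend to zero there are the multiples of one holomorphic solution with a simple zero. Thus $\phi_1$ continues holomorphically to a neighbourhood of $[s_1,s_n]$, and is a non-zero multiple of $\phi_l$ on each $I_l$. The equation has no other finite singularity, so this continuation $\phi$ is entire.

Finally, let $n=2m$ and $k\to\infty$. By \eqref{eq:proper}, $|a|=O(k)$, and then \eqref{eq:coulomb} gives $A_l=2k+O(1)$ for all $l$. Let $j$ be the first index with $A_j\ne-a_j$, or $j=n$ if there is none. Then $a_i=-A_i$ for $i<j$. If $j<n$, then $a_{j+1}=A_j>0$, and by induction $a_i=A_{i-1}$ for all $i>j$. Since the $a_i$ have sum zero, $a_j=2k(2j-n-1)+O(1)$. This contradicts $-a_j\le A_j$ if $j<m$, and $a_j\le A_{j-1}$ if $j>m+1$. Both remaining values of $j$ give \eqref{eq:a}.
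\end{proof}

\begin{lemma}\label{lem:product}
The ground state $\Psi$ is a constant multiple of $\prod_l\phi(u_l)/P(u_l)$. In particular,
\begin{equation}\label{eq:vertex}
\frac{\Psi(\be_j)}{|P'(s_j)|}=\frac K{|\phi'(s_j)|},\qquad\text{with $K>0$ independent of }j.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:elliptic} and \eqref{eq:ode}, the operator $-L+k^2v$ multiplies $\prod_l\phi(u_l)$ by $\sum_l(PW_a)(u_l)/U'(u_l)$. By Lagrange interpolation, this sum is the coefficient of $u^{n-2}$ in $PW_a$, which is a constant.

The function $g=\phi/P$ is entire and has no zero in $[s_1,s_n]$. The product $\prod_lg(u_l)$ is symmetric, so it is an entire function of the coefficients of $U$, and hence is smooth on $\M$. It never vanishes, and it is an eigenfunction of $H$ by \eqref{eq:lift} and \eqref{eq:jacobian}. It is therefore a ground state. Its value at $\be_j$ is $\prod_{i\ne j}g(s_i)$, and $g(s_j)=\phi'(s_j)/P'(s_j)$.
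\end{proof}

\subsection{The residue identity}

\begin{proposition}\label{prop:residue}
For every $k>0$,
\[
\sum_{j=1}^n\frac{a_j}{\phi'(s_j)^2}=0,\qquad\text{or equivalently}\qquad\sum_{j=1}^na_j\frac{\Psi(\be_j)^2}{P'(s_j)^2}=0 .
\]
\end{proposition}

\begin{proof}
Since $\phi''(s_j)=a_j\phi'(s_j)$, the residue of $\phi^{-2}$ at $s_j$ is $-a_j/\phi'(s_j)^2$. It suffices to find a single-valued primitive of $\phi^{-2}$ along a thin loop around $[s_1,s_n]$.

Let $\mathcal D_+=\C\setminus(-\infty,s_n]$ and $\mathcal D_-=\C\setminus[s_1,\infty)$. Because $\sum_ia_i=0$, we have $W_a=O(|u|^{-2})$ at infinity; in this proof, constants may depend on $k$. The Volterra equations
\[
h_\pm(u)=1+\int_0^\infty\frac{1-\e^{-2kt}}{2k}\,W_a(u\pm t)\,h_\pm(u\pm t)\,\rd t
\]
have, by iteration, holomorphic solutions on $\mathcal D_\pm$ with
\[
|h_\pm(u)-1|\le\exp\Big(\frac1{2k}\int_0^\infty|W_a(u\pm t)|\,\rd t\Big)-1 .
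\]
The functions $Y_\pm=\e^{\mp ku}h_\pm$ solve \eqref{eq:ode}. As $|\operatorname{Im}u|\to\infty$ we have $h_\pm\to1$, and $h_\pm'\to0$ by Cauchy's estimate. Hence $\Wr(Y_+,Y_-)=2k$ in both the upper and the lower half-plane. In each of them,
\[
\phi=c_+Y_++c_-Y_-,\qquad2kc_-=\Wr(Y_+,\phi),\qquad2kc_+=\Wr(\phi,Y_-).
\]
Since $\phi$ is entire, these Wronskians are constant on the connected sets $\mathcal D_+$ and $\mathcal D_-$. The coefficients $c_\pm$ are thus the same in the two half-planes.

Suppose that $c_-=0$. Then $h=\e^{ku}\phi$ is entire and equals $c_+h_+$ on $\mathcal D_+$. Both $h$ and $h'$ are bounded where $|\operatorname{Im}u|\ge1$ or $\operatorname{Re}u\ge s_n+1$. Gr\"onwall's inequality for $h''=2kh'+W_ah$ along vertical segments bounds $h$ on $\{\operatorname{Re}u\le s_1-1,\ |\operatorname{Im}u|\le1\}$. The rest of the plane is bounded, so $h$ is constant by Liouville's theorem. This is impossible, since $\phi(s_1)=0$ and $\phi\not\equiv0$. Thus $c_-\ne0$, and likewise $c_+\ne0$.

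The formula $Y_+=(\phi-c_-Y_-)/c_+$ now extends $Y_+$ holomorphically to $\mathcal D_+\cup\mathcal D_-=\C\setminus[s_1,s_n]$. There $(Y_+/\phi)'=-2kc_-\phi^{-2}$, which provides the primitive.
\end{proof}

\section{The deterministic limit $\kappa\to0$}\label{sec:deterministic}

We now prove Theorem~\ref{thm:median}. The convergence of $\lambda_\kappa$, and all the statements for odd $n$, follow from Lemmas~\ref{lem:lift} and~\ref{lem:harmonic}. In the rest of this section, $n=2m$ and $k\to\infty$.

\subsection{The two median types have equal weight}

Let $c_j=\langle\Psi,G_j\rangle>0$. By Lemma~\ref{lem:harmonic}(ii), $c_j\to0$ for $j\notin J$, and $c_m^2+c_{m+1}^2\to1$. By Lemma~\ref{lem:harmonic}(iii) and \eqref{eq:G}, the ratio $\Psi(\be_j)/|P'(s_j)|$ equals $c_j+o(1)$ times a factor independent of $j$. Proposition~\ref{prop:residue} and \eqref{eq:a} then give $c_{m+1}^2-c_m^2\to0$.

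Let $\Psi_1$ be a normalised eigenfunction for $E_1$. It is orthogonal to $\Psi$ in $\mathcal S$, so for a suitable choice of sign,
\begin{equation}\label{eq:pair}
\Psi=\frac{G_{m+1}+G_m}{\sqrt2}+o(1),\qquad\Psi_1=\frac{G_{m+1}-G_m}{\sqrt2}+o(1)
\end{equation}
in the norm $\|\cdot\|+k^{-1/2}\|\cdot\|_H$. This proves that $\pi_\kappa\to\frac12(\delta_{\be_m}+\delta_{\be_{m+1}})$.

From now on we normalise $\phi'(s_m)=1$. By \eqref{eq:vertex}, we then have $\phi'(s_{m+1})\to-1$.

\subsection{The spectral gap}

On the middle interval $I_m$ we use the variable $t=u-s_m\in(0,d)$. Let
\[
\rho=\frac{\prod_{i\le m}(u-s_i)}{\prod_{i>m}(s_i-u)},\qquad\omega_0=b_0\,\rho\,\e^{-kt},\qquad\omega_1=b_1\,\rho^{-1}\e^{-k(d-t)} .
\]
The constants $b_0,b_1>0$ are chosen so that $\omega_0\sim t$ at $t=0$ and $\omega_1\sim d-t$ at $t=d$. They do not depend on $k$, and $b_0b_1=d^2R$.

\begin{lemma}\label{lem:middle}
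Uniformly, $\phi$ is $1+o(1)$ times $\omega_0$ on $(0,d/4]$, times $\omega_0+\omega_1$ on $[d/4,3d/4]$, and times $\omega_1$ on $[3d/4,d)$. Consequently,
\begin{equation}\label{eq:integrals}
\int_0^d\frac{\phi^2\,\rd t}{t(d-t)}\sim\frac1{2k^2d},\qquad
\int_{1/k}^{d-1/k}\frac{\rd t}{\phi^2}\sim\int_{d/4}^{3d/4}\frac{\rd t}{\phi^2}\sim\frac{\e^{kd}}{2kd^2R}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\omega_0''/\omega_0=k^2-2k\rho'/\rho+\rho''/\rho$. By \eqref{eq:a}, the function $r=k^2+W_a-\omega_0''/\omega_0$ is $O(1/t)$ on $(0,3d/4]$, uniformly in $k$. A function $\omega_0h$ solves \eqref{eq:ode} if and only if $(\omega_0^2h')'=r\omega_0^2h$.

First take $h=\phi/\omega_0$, which is smooth at $0$ with $h(0)=1$. Integrating from $0$ gives $|h'|\le C\sup_{[0,1/k]}|h|$ on $(0,1/k]$. Hence $\phi=(1+O(1/k))\omega_0$ there.

Next take the solution with $h(3d/4)=1$ and $h'(3d/4)=0$, and call $Y_0=\omega_0h$. For $1/k\le t\le t'\le3d/4$,
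\[
\frac{\omega_0(t')}{\omega_0(t)}\le C\big(1+k(t'-t)\big)\e^{-k(t'-t)} .
\]
Integrating from $3d/4$ gives $|h'(t)|\le C(kt)^{-1}\sup_{[1/k,3d/4]}|h|$. Therefore $Y_0=(1+O(k^{-1}\log k))\omega_0$ on $[1/k,3d/4]$.

In the same way, $\phi=(1+o(1))\omega_1$ on $[d-1/k,d)$, and the solution $Y_1$ with the same Cauchy data as $\omega_1$ at $d/4$ is $(1+o(1))\omega_1$ on $[d/4,d-1/k]$. On $[1/k,d/4]$ we have $|W_a|\le Ck/t$, so Gr\"onwall's inequality for $|Y_1|+|Y_1'|/k$ gives
\[
|Y_1(t)|\le Ck^C\e^{-3kd/4}\e^{k(d/4-t)}=o(\omega_0(t)).
\]
Likewise $Y_0=o(\omega_1)$ on $[3d/4,d-1/k]$. In particular $Y_0$ and $Y_1$ are independent. Writing $\phi$ as a combination of them and evaluating at $1/k$ and $d-1/k$, we see that both coefficients tend to $1$. This proves the first assertion.

Each endpoint contributes $(1+o(1))d^{-1}\int_0^\infty t\e^{-2kt}\rd t$ to the first integral. On $[d/4,3d/4]$, the function $\xi=\frac12\log(\omega_1/\omega_0)$ satisfies $\xi=k(t-d/2)+O(1)$ and $\xi'=k+O(1)$, and
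\[
(\omega_0+\omega_1)^2=4d^2R\,\e^{-kd}\cosh^2\xi .
\]
This gives the last equivalence. The two outer intervals add only $O(k^2\e^{kd/2})$.
\end{proof}

The next proposition, with Lemma~\ref{lem:lift}, completes the proof of Theorem~\ref{thm:median}.

\begin{proposition}\label{prop:split}
We have $\tau:=E_1-E_0\sim16k^3d^3R\,\e^{-kd}$.
\end{proposition}

\begin{proof}
Write $t=u_m-s_m$ and $\hat u=(u_l)_{l\ne m}$. By Lemma~\ref{lem:product}, \eqref{eq:jacobian} and \eqref{eq:elliptic},
\begin{equation}\label{eq:disintegrate}
\rd\pi_\kappa=\frac1Z\,\frac{\phi(u_m)^2}{|\nabla u_m|^2}\,\rd t\,\rd\nu(\hat u),\qquad\frac1{|\nabla u_m|^2}=\frac{\varpi}{t(d-t)},
\end{equation}
where $Z$ is a constant and
\[
\varpi=\prod_{l<m}\frac{u_m-u_l}{u_m-s_l}\prod_{l>m}\frac{u_l-u_m}{s_{l+1}-u_m}\le1 .
\]
Here $\nu$ is the probability with density proportional to $\prod_{l\ne m}\phi(u_l)^2/|P(u_l)|$ times the Vandermonde product of $\hat u$. For $n=2$ there is no variable $\hat u$, and $\varpi=1$.

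\emph{Concentration of $\nu$.} Let $l<m$, and fix a small $\delta>0$. Since $a_{l+1}<0$, we have $k^2+W_a\ge k^2/4$ on $[s_l+\delta,s_{l+1})$ for large $k$. Put $S(u)=\sinh(k(s_{l+1}-u)/2)$. On this interval $\Wr(S,|\phi|)$ is non-decreasing and tends to zero at $s_{l+1}$, so $|\phi|/S$ is non-increasing. The ratio of the masses that $\phi^2/|P|$ gives to $[s_l+2\delta,s_{l+1}]$ and to $[s_l+\delta,s_l+2\delta]$ is thus at most the same ratio for $S^2/|P|$, which tends to zero. So $\phi^2/|P|$ concentrates at $s_l$. Similarly, it concentrates at $s_{l+1}$ on $I_l$ for $l>m$.

These limit points are distinct, so the Vandermonde factor is positive there, and $\nu$ concentrates at the same point. Outside a set of $\hat u$ of $\nu$-measure $o(1)$, we therefore have $\varpi=1-o(1)$ uniformly in $t$. By \eqref{eq:integrals}, $Z\sim1/(2k^2d)$.

\emph{Upper bound.} By the ground state transformation, $\tau$ is the minimum of $\int|\nabla h|^2\rd\pi_\kappa/\operatorname{Var}_{\pi_\kappa}(h)$, attained at $h_1=\Psi_1/\Psi$. Let $h_*(t)$ be the continuous function equal to $1$ on $[0,d/4]$ and to $-1$ on $[3d/4,d]$, with derivative proportional to $\phi^{-2}$ in between. Since $t=0$ at $\be_{m+1}$ and $t=d$ at $\be_m$, its variance tends to $1$. By \eqref{eq:disintegrate} and \eqref{eq:integrals},
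\[
\int|\nabla h_*|^2\rd\pi_\kappa=\frac4Z\Big(\int_{d/4}^{3d/4}\phi^{-2}\,\rd t\Big)^{-1}\sim16k^3d^3R\,\e^{-kd}.
\]

\emph{Lower bound.} By \eqref{eq:pair}, $\|h_1-h_*\|_{L^2(\pi_\kappa)}=\|\Psi_1-h_*\Psi\|\to0$. Let $\varrho$ be the probability proportional to $\phi^2\,\rd t/(t(d-t))$. Outside a set of $\hat u$ of $\nu$-measure $o(1)$, we have $\|h_1(\cdot,\hat u)-h_*\|_{L^2(\varrho)}=o(1)$ uniformly. By Lemma~\ref{lem:middle}, the intervals $[1/k,2/k]$ and $[d-2/k,d-1/k]$ have $\varrho$-measure bounded below. They thus contain points where $h_1(\cdot,\hat u)$ is $1+o(1)$ and $-1+o(1)$, respectively. For these $\hat u$, the Cauchy--Schwarz inequality gives
\[
\int_0^d(\partial_th_1)^2\phi^2\,\rd t\ge(4-o(1))\Big(\int_{1/k}^{d-1/k}\phi^{-2}\,\rd t\Big)^{-1}.
\]
The coordinates are orthogonal, so $\tau\ge Z^{-1}\iint(\partial_th_1)^2\phi^2\,\rd t\,\rd\nu$. We conclude by \eqref{eq:integrals}.
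\end{proof}

\section{The large population limit $N\to\infty$}\label{sec:large}

By Lemma~\ref{lem:lift} and Proposition~\ref{prop:moran},
\begin{equation}\label{eq:D}
D(N,\sigma)=\frac12\int|\Phi^2-\Psi^2|\,\rd\vol+O(\sqrt\sigma).
\end{equation}
It remains to compare the ground states of $H$ and of $\widetilde H=H+B$.

\subsection{Reduction to the median types}

\begin{lemma}\label{lem:perturb}
\begin{enumerate}[(i)]
\item For each $k_1$, we have $\|\Phi-\Psi\|\le C(k_1)\sigma$ whenever $k\le k_1$.
\item Write $\Phi=\Phi_\parallel+\Phi_\perp\in\mathcal S\oplus\mathcal S^\perp$. There is a constant $k_0$ such that, for $k\ge k_0$, we have $\|\Phi_\perp\|\le C\sigma$ and $\|\Phi_\perp\|_H\le C\sigma\sqrt k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The gap $E_1-E_0$ is continuous and positive for $k\in[0,k_1]$. Since $k/N=\sigma/2$, formula \eqref{eq:B} gives $\|B\|_\infty\le C(k_1)\sigma$. Hence $\|(H-E_0)\Phi\|\le2\|B\|_\infty\le C(k_1)\sigma$. The claim follows, because $\Phi$ and $\Psi$ are positive unit vectors.

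(ii) For $k\ge1$ we have $1/N\le\sigma$, so $|B|\le C\sigma k^2v$. Therefore
\begin{equation}\label{eq:form}
|\langle g,Bh\rangle|\le C\sigma\|g\|_H\|h\|_H .
\end{equation}
For large $k_0$ and small $\sigma_0$, it follows that $\widetilde E\le(1+C\sigma)E_0\le(2\Lambda+c)k$ and $\|\Phi\|_H^2\le Ck$. By Lemma~\ref{lem:harmonic}(i),
\[
\|\Phi_\perp\|_H^2\le C\langle\Phi_\perp,(H-\widetilde E)\Phi_\perp\rangle=-C\langle\Phi_\perp,B\Phi\rangle\le C\sigma\sqrt k\,\|\Phi_\perp\|_H .
\]
Finally, $\|\Phi_\perp\|^2\le Ck^{-1}\|\Phi_\perp\|_H^2$.
\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n$ is odd, $\mathcal S$ is spanned by $\Psi$. Lemma~\ref{lem:perturb} gives $\|\Phi-\Psi\|\le C\sigma$ for all $k$, and (i) follows from \eqref{eq:D}.

Let $n=2m$, $N\to\infty$ and $\sigma\to0$. We may pass to subsequences. If $k$ stays bounded, then $\theta\to0$, and $D\to0$ by Lemma~\ref{lem:perturb}(i). Assume from now on that $k\to\infty$.

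By \eqref{eq:pair}, the orthonormal basis $\Psi_\pm=(\Psi\pm\Psi_1)/\sqrt2$ of $\mathcal S$ satisfies $\Psi_-=G_m+o(1)$ and $\Psi_+=G_{m+1}+o(1)$ in the norm $\|\cdot\|+k^{-1/2}\|\cdot\|_H$. By \eqref{eq:B}, \eqref{eq:quasi} and \eqref{eq:form}, the matrix of $B$ in the basis $(\Psi_-,\Psi_+)$ is $-2\sigma k\Lambda\operatorname{diag}(s_m,s_{m+1})+o(\sigma k)$. The matrix of $H$ has equal diagonal entries, and off-diagonal entries $-\tau/2$. Up to a multiple of the identity, the compression $\mathsf A$ of $\widetilde H$ to $\mathcal S$ is therefore
\[
\frac12\begin{pmatrix}\varepsilon&-\tau\\-\tau&-\varepsilon\end{pmatrix}+o(\varepsilon),\qquad\varepsilon=2\sigma k\Lambda d .
\]
Its eigenvalues differ by at least $(1-o(1))\varepsilon$. The squared coordinates of its lower unit eigenvector are
\[
\frac12\mp\frac{\vartheta}{2\sqrt{1+\vartheta^2}}+o(1),\qquad\vartheta=\frac\varepsilon\tau .
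\]

Projecting $\widetilde H\Phi=\widetilde E\Phi$ on $\mathcal S$, and using \eqref{eq:form} and Lemma~\ref{lem:perturb}(ii), we find $\|(\mathsf A-\widetilde E)\Phi_\parallel\|\le C\sigma^2k$. By the variational principle, $\widetilde E$ does not exceed the lower eigenvalue of $\mathsf A$. The component of $\Phi_\parallel$ along the upper eigenvector is thus $O(\sigma^2k/\varepsilon)=O(\sigma)$. Since $G_m$ and $G_{m+1}$ have disjoint supports, we conclude that
\begin{equation}\label{eq:final}
\Phi^2=\Psi^2+\frac\vartheta{2\sqrt{1+\vartheta^2}}\,\big(G_{m+1}^2-G_m^2\big)+o(1)\qquad\text{in }L^1(\vol).
\end{equation}
With \eqref{eq:D}, this is \eqref{eq:profile} with $\vartheta$ in place of $\theta$.

By Proposition~\ref{prop:split} and $\sigma=2k/N$,
\[
\vartheta\sim\frac\Lambda{4dR}\,\frac{\e^{kd}}{Nkd}=\theta\,\frac{\log N}{kd}.
\]
We may assume that $kd/\log N$ has a limit in $[0,\infty]$. If the limit is $1$, then $\vartheta\sim\theta$. If it is smaller, both tend to $0$; if it is larger, both tend to $\infty$. This proves \eqref{eq:profile}. The statement on weak convergence follows from \eqref{eq:final} and Proposition~\ref{prop:moran}, because $\int|x-\eta/N|^2\,\rd\!\Dir_\eta=O(1/N)$ uniformly in $\eta$.
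\end{proof}

\begin{remark}[Weak selection is needed for odd $n$]
\normalfont If $n$ is odd and $\sigma\in(0,\sigma_0]$ is fixed, then $\liminf_{N\to\infty}D(N,\sigma)>0$. To see this, let $j$ be the median type and put $\alpha_i=|f_i-f_j|<1$. By Lemma~\ref{lem:harmonic}, under $\pi_\kappa$ the variables $Nx_i$, $i\ne j$, converge in law to independent Gamma variables of shape $2$ and rate $\alpha_i$.

Suppose that $D\to0$ along a subsequence. Then $(\eta_i)_{i\ne j}$ is tight under $\pi_N$, and a comparison of Laplace transforms shows that its limit law is proportional to $\prod_{i\ne j}\eta_i(1-\alpha_i)^{\eta_i}$. By \eqref{eq:balance}, a multiple of $w$ converges pointwise to $\prod_{i\ne j}\eta_it_i^{\eta_i}$, where $t_i^2=(1-\alpha_i)f_j/f_i$. Passing to the limit in $Tw=0$, we see that this product is an eigenfunction for independent linear birth--death processes with rates $f_i$ and $f_j$ per individual. This requires $f_i(t_i-1)+f_j(1/t_i-1)=0$, so $t_i\in\{1,f_j/f_i\}$. Hence $1-\alpha_i=\min(f_i/f_j,f_j/f_i)$, that is, $\max(f_i,f_j)=1$. Taking $i=j-1$ and $i=j+1$ gives $f_j=f_{j+1}$, a contradiction.
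\end{remark}

\section{Conclusion}

For distinct constant fitnesses and the classical Moran rule, we have determined how far the weak selection scaling can be relaxed while the conditioned discrete and continuous free energies keep asymptotically the same minimiser. With an odd number of types, it is enough that fitness differences tend to zero. With an even number, which includes the two-type setting of \cite{CMRS}, one gains only a logarithmic factor over the scaling $1/N$, and \eqref{eq:profile} gives the loss of accuracy across the threshold.

The positive statements concern equilibria; we have not compared the flows on finite time intervals, and we do not claim that the rate $\sqrt\sigma$ is optimal. The tie between the median types is broken by a second order term of the reproduction rule, so other rules with the same diffusion limit need a separate analysis. In particular, Lemma~\ref{lem:intertwine} does not cover the Wright--Fisher process or frequency-dependent fitnesses.

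\end{document}
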